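# Bounded stochastic discount factors and the optimal omega ratio in factor models with two-sided jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal omega ratio is finite exactly when some stochastic discount factor is bounded above and away from zero. We decide when this happens in incomplete jump-diffusion markets driven by a factor, which may be correlated with the returns and may jump with them. We assume bounded Lipschitz coefficients, bounded jump intensity, a factor with the same support at all positive dates, and jumps that expose every portfolio to losses, uniformly in the state. The optimal omega at every horizon is then the value of a deterministic linear program in two functions of time and state. It is finite if and only if one first order inequality, which does not involve the horizon, has a smooth solution bounded above and away from zero. Its short horizon limit is the value of a first order linear program. We derive explicit tests for continuous factors with full support and for irreducible regime switching models with one asset. We also classify the Heston and Bates models with affine premium and jump intensity.

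**Key words** Omega Ratio, Gain-Loss Ratio, Stochastic Discount Factor, Incomplete Market, Jump-Diffusion.

**A.M.S. Classification.** 91G10, 60G44, 49L25, 90C48.

**J.E.L. Classification.** G11, G12, C61.

## 1 Introduction

The omega ratio (Shadwick and Keating, 2002) divides the expected gain above a threshold by the expected loss below it. Its supremum over a market is the smallest quotient between the essential supremum and the essential infimum of a stochastic discount factor (SDF). This duality is due to Bernardo and Ledoit (2000), and Biagini and Pınar (2013) proved it on general probability spaces.

Balbás *et al.* (2018) studied its consequences in complete markets. Omega is unbounded in the Black and Scholes model and in the usual completed stochastic volatility models, even under return constraints and coherent risk constraints (see also Bernard *et al.*, 2019). They left open whether modified models and SDFs could remove the problem. Two-sided bounds on the SDF are also what Balbás *et al.* (2013) need in order to exclude good deals. One therefore wants to recognize, from the coefficients of a model, whether such an SDF exists.

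Biagini and Pınar (2013, Section 2.3) point out that no such characterization is available in continuous time. Rokhlin (2008) characterizes lower bounds for SDFs in discrete time. For returns with independent increments, Kardaras (2009) settles the absence of arbitrage in the Lévy case, and Černý *et al.* (2026) compute the optimal monotone Sharpe ratio. These results do not give two-sided bounds in continuous time. This paper gives a characterization, and the optimal value, for a class of markets with state dependent coefficients and any number of assets and factors.

Section 2 describes the market. The factor must have the same support at all positive dates (Assumption 1). The main theorems also need bounded Lipschitz coefficients, bounded jump intensity and uniformly two-sided jumps (Assumption 2). The diffusion may be degenerate.

Section 3 contains the two main results, both under these assumptions. Theorem 6 shows that the optimal omega equals the value of a deterministic linear program. Theorem 7 shows that its finiteness is a first order question. Given the state space, the answer depends only on the drift of the returns, the jumps, and the covariance between returns and factor. The same data determine the short horizon limit.

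Section 4 makes the criterion explicit and shows that it cannot be checked state by state. For a continuous factor with full support, it requires bounded profit in a deterministic problem where the investor's position steers the factor (Theorem 9). For one asset with irreducible regime switching, it requires a Perron root larger than one (Corollary 12). Theorem 13 treats square root variance models, whose coefficients are unbounded.

Several tools are borrowed. Separate value coefficients for positive and negative wealth appear in the quadratic problem of Czichowsky and Schweizer (2013). Viscosity inequalities for reachable sets are familiar from stochastic target problems (Soner and Touzi, 2002). Fleming and Vermes (1989) represent control values through smooth subsolutions. The sup-convolution estimates follow Crandall *et al.* (1992) and Ishii (1995). Theorem 9 is modelled on the description of Mañé's critical value in Contreras *et al.* (1998).

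## 2 Background and notation

Fix a filtered probability space satisfying the usual conditions. All amounts are discounted. The cumulative excess returns $X$ of $d$ risky assets, and a factor $Y$ with values in a closed set $E\subset\mathbb R^n$, satisfy

$$
\begin{aligned}
dX_t&=m(Y_t)\,dt+s(Y_t)\,dW_t+\int x(Y_{t-},u)\,\mathcal N(dt,du),\qquad X_0=0,\\
dY_t&=\alpha(Y_t)\,dt+\sigma(Y_t)\,dW_t+\int\big(\gamma(Y_{t-},u)-Y_{t-}\big)\,\mathcal N(dt,du).
\end{aligned}\tag{1}
$$

Here $W$ is a multidimensional Brownian motion, and $\mathcal N$ is a marked point process with compensator $\lambda(Y_{t-},u)\,\pi(du)\,dt$, where $\pi$ is a $\sigma$-finite measure on a standard Borel space $U$. A mark $u$ in state $y$ produces the return $x(y,u)$ and moves the factor to $\gamma(y,u)\in E$. Put

$$
\rho=s\sigma^{\top},\qquad j=\lambda x,\qquad \mu=m+\int j\,d\pi,\qquad h(y,\xi)=\int(\xi\cdot j(y,u))^+\pi(du).
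$$

Thus $\rho$ is the diffusive covariance between returns and factor, $\mu$ is the expected excess return, and $h(y,\xi)$ is the expected rate of jump gains of the position $\xi\in\mathbb R^d$.

**Assumption 1** (in force throughout). The functions $m,s,\alpha,\sigma$ and $\gamma(\cdot,u)$ are continuous on $E$, and $y\mapsto(\lambda(y,\cdot),j(y,\cdot))$ is continuous into $L^1(\pi)$. The support of $Y_t$ is $E$ for every $t>0$. For every $T>0$,

$$
\mathbb E\left[\int_0^T\Big(|m|+\int|j|\,d\pi\Big)(Y_t)\,dt+\Big(\int_0^T|s(Y_t)|^2dt\Big)^{1/2}\right]<\infty .\qquad\square
$$

**Assumption 2** (imposed only where stated). There are constants $L,c>0$ with the following properties. The functions $m,\rho,\alpha,\sigma$, and the map $y\mapsto(\lambda(y,\cdot),j(y,\cdot))\in L^1(\pi)$, are bounded by $L$ and $L$-Lipschitz. Every $\gamma(\cdot,u)$ is $L$-Lipschitz. Moreover,

$$
h(y,\xi)\ge c|\xi|\qquad\text{for all }y\in E,\ \xi\in\mathbb R^d.\qquad\square\tag{2}
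$$

Let $\mathcal G_T$ be the space of gains $G=\int_0^TH_t\cdot dX_t$ with $H$ bounded and predictable. By Assumption 1 and the Burkholder-Davis-Gundy inequality, each gains process has an integrable supremum on $[0,T]$. With $\inf\emptyset=\infty$, define

$$
\Omega^*(T)=\inf\{\beta\ge1;\ \mathbb E(G^+)\le\beta\,\mathbb E(G^-)\ \text{for all }G\in\mathcal G_T\}.\tag{3}
$$

If $\mathcal G_T\ne\{0\}$, this is the price constrained optimal omega of Balbás *et al.* (2018). Indeed, let $\Omega_k(w)=\mathbb E((w-k)^+)/\mathbb E((k-w)^+)$, and let the budget be $C_0<k$. For $G\neq0$ and $C\le C_0$ one has $\Omega_k(C+G)\le\Omega_0(G)$, while $\Omega_k(C_0+rG)\to\Omega_0(G)$ as $r\to\infty$.

**Lemma 1** (Bernardo and Ledoit, 2000; Biagini and Pınar, 2013) *Let $1\le\beta<\infty$. Then $\Omega^*(T)\le\beta$ if and only if there is an $\mathcal F_T$-measurable $z$ with $1\le z\le\beta$ and $\mathbb E(zG)=0$ for all $G\in\mathcal G_T$.*

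**Proof.** Given $z$, one has $\mathbb E(G^+)\le\mathbb E(zG^+)=\mathbb E(zG^-)\le\beta\,\mathbb E(G^-)$. Conversely, the sublinear functional $w\mapsto\mathbb E(\beta w^+-w^-)$ on $L^1(\mathcal F_T)$ is non-negative on $\mathcal G_T$. By the Hahn-Banach Theorem it dominates a linear functional vanishing on $\mathcal G_T$. The density of this functional lies in $[1,\beta]$. $\square$

The SDF associated with $z$ is $z/\mathbb E(z)$.

## 3 Optimizing omega

Write $Q=[0,T]\times E$ and $\mathcal L\varphi=\alpha\cdot\nabla\varphi+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)$, where $\nabla$ acts on $y$. A function is called *smooth* if it is $C^2$ on $\mathbb R\times\mathbb R^n$ and is bounded on $Q$ together with its derivatives up to order two.

For a wealth $v\in\mathbb R$ and a position $\xi\in\mathbb R^d$, put

$$\ell=\lambda\,(v+\xi\cdot x)=v\lambda+\xi\cdot j.$$

For bounded Borel functions $a,b$ on $Q$ and $\varphi\in C^2$, define

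$$
\mathcal H_{a,b}\varphi(t,y;v,\xi)=v(\partial_t+\mathcal L)\varphi+\xi\cdot(m\varphi+\rho\nabla\varphi)+\int\big[a(t,\gamma)\ell^+-b(t,\gamma)\ell^--v\lambda\varphi\big]d\pi.\tag{4}
$$

The coefficients are evaluated at $y$, and $\varphi$ and its derivatives at $(t,y)$. This expression is linear in $(a,b,\varphi)$. It is continuous and positively homogeneous in $(v,\xi)$.

A *band* is a smooth pair $(a,b)$ such that, on $Q$, $\inf a>0$, $a\le b$, and for all $\xi$

$$
\mathcal H_{a,b}\,a\le0\ \text{ if }v\ge0,\qquad \mathcal H_{a,b}\,b\le0\ \text{ if }v\le0.\tag{5}
$$

Its *ratio* is $\sup_Qb/\inf_Qa$. The infimum of these ratios is the value of a linear program,

$$
\omega(T)=\inf\{\beta;\ a,b\text{ smooth},\ 1\le a\le b\le\beta\text{ on }Q,\ (5)\text{ holds}\}.\tag{6}
$$

A *static band* is defined in the same way, except that $a,b$ do not depend on time and (5) is imposed only for $v=0$. The constraints are then of first order:

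$$
\xi\cdot(mg+\rho\nabla g)+\int\big[a(\gamma)(\xi\cdot j)^+-b(\gamma)(\xi\cdot j)^-\big]d\pi\le0,\qquad g\in\{a,b\}.\tag{7}
$$

Let $\omega_0$ be the infimum of the ratios of static bands. Freezing time in a band gives a static band, so $\omega_0\le\omega(T)$.

### 3.1 Optimizing omega: Sufficient conditions

**Lemma 2** $\Omega^*(T)\le\omega(T)$.

**Proof.** Take a band $(a,b)$ and a gains process $V=\int H\cdot dX$. Put

$$F_t=a(t,Y_t)V_t^+-b(t,Y_t)V_t^-.$$

There are finitely many marks in $[0,T]$, and $(V,Y)$ is continuous between them. Let $L^0$ be the local time of $V$ at zero. The formulas of Tanaka and Itô give, up to a local martingale,

$$
dF_t=\mathcal H_{a,b}\,g\,(t,Y_{t-};V_{t-},H_t)\,dt-\tfrac12(b-a)(t,Y_t)\,dL^0_t,
$$

where $g=a$ if $V_{t-}>0$ and $g=b$ otherwise. Hence $F$ is a local supermartingale. It is dominated by a multiple of $\sup_t|V_t|$, so $\mathbb E(F_T)\le F_0=0$. Therefore $(\inf a)\,\mathbb E(V_T^+)\le(\sup b)\,\mathbb E(V_T^-)$. $\square$

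**Lemma 3** *Let $a\le b$ be smooth and independent of time, with $\inf a>0$. Suppose that (5) holds with its right hand sides replaced by $K_0|v|$, where $K_0\ge0$. If $K=K_0/\inf a$, then $(e^{-Kt}a,e^{Kt}b)$ is a band for every $T$.*

**Proof.** Expression (4) is non-decreasing in its first subscript and non-increasing in the second. For the new pair, the first expression in (5) is therefore at most $e^{-Kt}(\mathcal H_{a,b}a-Kva)\le0$. The second is at most $e^{Kt}(\mathcal H_{a,b}b-K|v|b)\le0$. $\square$

### 3.2 Optimizing omega: Necessary conditions

An SDF may depend on the whole history of the market. We will show that its extreme values, given time and state, satisfy (5) in the viscosity sense.

A *weak band* is a pair of bounded functions $A\le B$ on $Q$, with $\inf A>0$, $A$ lower semicontinuous and $B$ upper semicontinuous, such that for all $p\in[0,T)\times E$, $\varphi\in C^2$ and $\xi$:

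- If $\varphi(p)=B(p)$ and $\varphi\ge B$ near $p$ in $Q$, then $\mathcal H_{A,B}\varphi(p;v,\xi)\le0$ for $v\le0$.
- If $\varphi(p)=A(p)$ and $\varphi\le A$ near $p$ in $Q$, then $\mathcal H_{A,B}\varphi(p;v,\xi)\le0$ for $v\ge0$.

**Lemma 4** *If $\Omega^*(T)\le\beta<\infty$, there is a weak band with $1\le A\le B\le\beta$.*

**Proof.** *Step 1: the support of the SDF.* Take $z$ from Lemma 1 and let $Z_t=\mathbb E(z\mid\mathcal F_t)$ be càdlàg. Then $ZX$ is a martingale. Let $\mathcal S\subset Q\times[1,\beta]$ be the closure of $\bigcup_{t\le T}\{t\}\times\operatorname{supp}(Y_t,Z_t)$. By path regularity, almost surely $(t,Y_t,Z_t)$ and $(t,Y_{t-},Z_{t-})$ belong to $\mathcal S$ for all $t\in(0,T]$.

The projection of $\mathcal S$ on $Q$ is closed, so it equals $Q$ by Assumption 1. Define

$$
A(p)=\min\{w;\ (p,w)\in\mathcal S\},\qquad B(p)=\max\{w;\ (p,w)\in\mathcal S\}.
$$

These functions have the required semicontinuity, and $A(t,Y_t)\le Z_t\le B(t,Y_t)$.

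*Step 2: localization.* By homogeneity and continuity it suffices to treat $v=-1$ for $B$ and $v=1$ for $A$. We treat both cases together. Let $\varphi$ touch at $p_0=(t_0,y_0)$, with $t_0<T$, and put $w_0=\varphi(p_0)$.

Subtract $v|p-p_0|^4$ from $\varphi$ and interpolate with a suitable constant away from $p_0$. This does not change $\mathcal H_{A,B}\varphi(p_0;v,\xi)$. We may thus assume that $\varphi$ is smooth and that, on $\mathcal S$, the function $v(w-\varphi(p))$ is non-negative, vanishes only at $(p_0,w_0)$, and is at least $1$ outside a compact set.

Fix $\xi$. Let $J(p,w)$ be $\mathcal H_{A,B}\varphi(p;v,\xi)$ with the undifferentiated occurrences of $\varphi$ replaced by $w$. Assumption 1 and Fatou's Lemma show that $J$ is lower semicontinuous. Suppose that $J(p_0,w_0)>0$. Then there are $\varepsilon\in(0,1)$ and $c_0,K>0$ such that

$$
J\ge c_0,\qquad|s^\top\xi|^2\le K,\qquad\int\lambda\,d\pi\le K\qquad\text{on }\mathcal S\cap\{v(w-\varphi)<\varepsilon\}.\tag{8}
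$$

*Step 3: the martingale condition.* Put $D_t=v(Z_t-\varphi(t,Y_t))\ge0$ and $I=\int\xi^\top s(Y)\,dW$. Let $\sum'$ denote summation over the times of the marks, $(\cdot)^{\sim}$ the compensator, and a superscript $c$ the continuous martingale part. Let $\Theta$ be the predictable finite variation part of $D^0=D-\sum'\Delta D$. Since $Z$ is a martingale,

$$
d\Theta=-v(\partial_t+\mathcal L)\varphi\,dt-v\,d\big(\textstyle\sum'\Delta Z\big)^{\sim}.
$$

Since $ZX$ is a martingale, integration by parts gives

$$
d\langle Z^c,I\rangle=-Z_-\,\xi\cdot m\,dt-d\big(\textstyle\sum'Z\,\xi\cdot\Delta X\big)^{\sim}.
$$

Also $v\,d\langle D^c,I\rangle=d\langle Z^c,I\rangle-\xi\cdot\rho\nabla\varphi\,dt$. At each mark,

$$
Z_t(v+\xi\cdot\Delta X_t)\ge A(t,Y_t)(v+\xi\cdot\Delta X_t)^+-B(t,Y_t)(v+\xi\cdot\Delta X_t)^-.
$$

Combining these relations,

$$
d\Theta+v\,d\langle D^c,I\rangle\le-J(t,Y_{t-},Z_{t-})\,dt.\tag{9}
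$$

*Step 4: the contact point cannot be approached.* Let $f(r)=((\varepsilon-r)^+)^k$ with $k\ge3$. Apply Itô's formula, using $f\ge0$ at the marks and convexity at all other jumps. As an inequality between increments,

$$
df(D)\ge f'(D_-)\,dD^0+\tfrac12f''(D_-)\,d\langle D^c\rangle-f(D_-)\,\mathcal N(dt,U).
$$

The right hand side vanishes on $\{D_-\ge\varepsilon\}$. On $[0,\varepsilon)$ one has $-f'\ge kf/\varepsilon$ and $(f')^2/(2f'')\le f$. Completing the square on $\{D_-<\varepsilon\}$ gives

$$
|f'|\,v\,d\langle D^c,I\rangle+\tfrac12f''\,d\langle D^c\rangle\ge-\frac{(f')^2}{2f''}\,d\langle I\rangle\ge-Kf\,dt.
$$

By (8) and (9), the drift of $f(D)$ is therefore at least $(kc_0/\varepsilon-2K)f(D)\,dt$. Hence $e^{-(kc_0/\varepsilon-2K)t}f(D_t)$ is a bounded submartingale, and

$$
\mathbb E(f(D_t))\le\varepsilon^k e^{-(kc_0/\varepsilon-2K)(T-t)}.
$$

Take $k$-th roots and let $k\to\infty$. For every $t$, almost surely,

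$$D_t\ge\varepsilon\big(1-e^{-c_0(T-t)/\varepsilon}\big).$$

The same lower bound then holds for $v(w-\varphi(t,y))$ on $\mathcal S$. This is false at $(p_0,w_0)$, so $J(p_0,w_0)\le0$. $\square$

### 3.3 Optimizing omega: The linear program

A weak band may be discontinuous. Smoothing it at one scale then leaves an error that need not be uniformly small. However, the errors at successive scales telescope, so we average over many scales.

The next lemma is purely analytic. It uses the bounds of Assumption 2, but neither the processes nor the relation $\rho=s\sigma^\top$.

**Lemma 5** *Under Assumption 2, every weak band satisfies $\omega(T)\le\sup B/\inf A$.*

**Proof.** Rescale so that $1\le A\le B\le\beta$, where $\beta$ is the ratio. Constants $C$ depend only on $\beta$, $L$ and the dimensions. For a large $N$, to be chosen later, put $\|(t,y)\|^2=N^2t^2+|y|^2$ and $\tau=3\sqrt\beta/N<T$.

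*Step 1: convolutions.* For $0<\varepsilon\le1$ and $q\in\mathbb R^{1+n}$, define

$$
B^\varepsilon(q)=\max_{p'\in Q}\Big\{B(p')-\frac{\|q-p'\|^2}{\varepsilon}\Big\},\qquad
A^\varepsilon(q)=\min_{p'\in Q}\Big\{A(p')+\frac{\|q-p'\|^2}{\varepsilon}\Big\}.
$$

On $Q$ one has $1\le A^\varepsilon\le B^\varepsilon\le\beta$. We give the estimates for $B$ and $v\le0$. Those for $A$ and $v\ge0$ are symmetric.

Let $\varepsilon\le1/2$, $p=(t,y)\in Q$ and $\|q-p\|\le\varepsilon$. Let $p'=(t',y')$ attain $B^\varepsilon(q)$, and put $P=\|q-p'\|^2/\varepsilon$. Since $B^\varepsilon(q)\ge1-\varepsilon$, we have $P\le\beta$. Consequently,

$$
\frac{\|p-p'\|^2}{\varepsilon}\le2P+2\varepsilon,\quad|y-y'|\le C\sqrt\varepsilon,\quad|t-t'|<\tau,\quad|B^\varepsilon(q)-B^\varepsilon(p)|\le C\sqrt\varepsilon.\tag{10}
$$

The last estimate follows by using the maximizer at each of the two points as a competitor at the other. It also holds for $B^{2\varepsilon}$. Using $p'$ as a competitor gives $B^{2\varepsilon}(q)\ge B^\varepsilon(q)+P/2$, so

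$$
P\le2\,(B^{2\varepsilon}-B^\varepsilon)(p)+C\sqrt\varepsilon.\tag{11}
$$

*Step 2: the error at one scale.* Assume $t\le T-\tau$, so that $t'<T$. The function $B^\varepsilon+\|\cdot\|^2/\varepsilon$ is convex. We use Alexandrov's Theorem in the following form (Evans and Gariepy, 1992, Sections 6.3 and 6.4). A finite convex function has a second order Taylor expansion almost everywhere, and its distributional Hessian is the sum of the Hessian in this expansion and a positive semidefinite singular measure.

Let $q$ be a point where $B^\varepsilon$ has such an expansion. Its first derivatives there are those of $-\|\cdot-p'\|^2/\varepsilon$. Thus

$$
|\nabla B^\varepsilon(q)|\le2\sqrt{P/\varepsilon},\qquad|y-y'|\,|\nabla B^\varepsilon(q)|\le3P+2\varepsilon.\tag{12}
$$

For $\eta>0$, let $\psi$ be the Taylor polynomial plus $\eta|\cdot-q|^2$. Then $\psi\ge B^\varepsilon$ near $q$. Let $\Psi$ be the quadratic form of its full Hessian. Since $\Psi+2\|\cdot\|^2/\varepsilon$ is positive definite, the function $e\mapsto\Psi(e)+2\|e-e'\|^2/\varepsilon$ has a unique minimizer $Re'$, which is linear in $e'$. Put

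$$
\varphi(p'+e')=\psi(q+Re')+\|q+Re'-p'-e'\|^2/\varepsilon.
$$

By the definition of $B^\varepsilon$, the function $\varphi$ touches $B$ from above at $p'$. Its value there is $B^\varepsilon(q)+P$, and its first derivatives are those of $B^\varepsilon$ at $q$. Its Hessian form at $e'$ is at most $\Psi(e)+2\|e-e'\|^2/\varepsilon$ for every $e$. Take for $e$ and $e'$ corresponding columns of $\sigma(y)$ and $\sigma(y')$, with zero time component, and add:

$$
\operatorname{tr}\big(\sigma\sigma^\top(y')\nabla^2\varphi\big)\le\operatorname{tr}\big(\sigma\sigma^\top(y)\nabla^2\psi\big)+C(P+\varepsilon).\tag{13}
$$

The Lipschitz property of $\gamma$ gives, for every mark,

$$
\begin{aligned}
A^\varepsilon(t,\gamma(y,u))&\le A(t',\gamma(y',u))+C(P+\varepsilon),\\
B^\varepsilon(t,\gamma(y,u))&\ge B(t',\gamma(y',u))-C(P+\varepsilon).
\end{aligned}\tag{14}
$$

Let $\mathcal H^q$ denote (4) at $p$, with subscripts $A^\varepsilon,B^\varepsilon$, and with the value and derivatives of $B^\varepsilon$ at $q$ in place of those of the test function. Compare it term by term with $\mathcal H_{A,B}\varphi(p';v,\xi)\le0$. Using Assumption 2, (10) and (12)–(14), and letting $\eta\to0$, we obtain

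$$
\mathcal H^q\le C(P+\sqrt\varepsilon)(|v|+|\xi|).
$$

Let $a^\varepsilon,b^\varepsilon$ be the convolutions of $A^\varepsilon,B^\varepsilon$ with a $C^\infty$ probability density supported in $\{\|\cdot\|\le\varepsilon\}$. They are smooth and lie within $C\sqrt\varepsilon$ of $A^\varepsilon,B^\varepsilon$ on $Q$. Average the last inequality over $q$. The singular part of the Hessian contributes a non-positive term because $v\le0$. By (11),

$$
\mathcal H_{a^\varepsilon,b^\varepsilon}b^\varepsilon(p;v,\xi)\le C\big[(B^{2\varepsilon}-B^\varepsilon)(p)+\sqrt\varepsilon\,\big](|v|+|\xi|).\tag{15}
$$

*Step 3: averaging over scales.* Let $\bar a,\bar b$ be the averages of $a^\varepsilon,b^\varepsilon$ over $\varepsilon=2^{-1},\dots,2^{-M}$. The brackets in (15) add up to at most $\beta+3$. By linearity, $(\bar a,\bar b)$ satisfies (5) on $[0,T-\tau]\times E$ with right hand sides

$$C(|v|+|\xi|)/M.\tag{16}$$

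On $Q$, both functions lie in $[1-C/M,\beta+C/M]$, and $\bar a\le\bar b+C/M$. Semiconvexity and (12) give $\mathcal L\bar b\ge-C_M$, and likewise $\mathcal L\bar a\le C_M$, where $C_M$ does not depend on $N$.

*Step 4: removing the errors.* Let $\theta=1-\tau/T$ and $(\tilde a,\tilde b)(t,y)=(\bar a,\bar b)(\theta t,y)$. Compare the expressions in (5) for this pair at $(t,y;v,\xi)$ with those for $(\bar a,\bar b)$ at $(\theta t,y;\theta v,\xi)$. The time derivative terms agree. The other terms increase by at most $(1-\theta)(C_M+C)|v|$. Choose $N$ so large that this is at most $|v|/M$. Then $(\tilde a,\tilde b)$ satisfies (5) on all of $Q$, with an error of the form (16).

Fix $\delta>0$ and put

$$a=e^{-\delta t}\tilde a,\qquad b=(1+\delta)e^{\delta t}\tilde b,\qquad\kappa=(1+\delta)e^{\delta t}-e^{-\delta t}\ge\delta.$$

Then

$$
\begin{aligned}
\mathcal H_{a,b}\,a&=e^{-\delta t}\,\mathcal H_{\tilde a,\tilde b}\,\tilde a-\delta va-\kappa\int\tilde b(t,\gamma)\,\ell^-d\pi,\\
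\mathcal H_{a,b}\,b&=(1+\delta)e^{\delta t}\,\mathcal H_{\tilde a,\tilde b}\,\tilde b+\delta vb-\kappa\int\tilde a(t,\gamma)\,\ell^+d\pi.
\end{aligned}
$$

By (2), $\int\ell^\pm d\pi\ge(c|\xi|-L|v|)^+$. For large $M$ we also have $\tilde a,\tilde b\ge1/2$. For the relevant sign of $v$, the last two terms in each line therefore add up to at most $-c_\delta(|v|+|\xi|)$, where $c_\delta>0$ does not depend on $M$.

Hence $(a,b)$ is a band for large $M$. Its ratio is at most $(1+\delta)e^{2\delta T}(\beta+C/M)/(1-C/M)$. Let $M\to\infty$ and then $\delta\to0$. $\square$

**Theorem 6** *Under Assumptions 1 and 2, $\Omega^*(T)=\omega(T)$ for every $T>0$. If this value is finite, it is the minimum of $\operatorname{ess\,sup}z/\operatorname{ess\,inf}z$ over the SDFs.*

**Proof.** Lemma 2 gives one inequality, and Lemmas 4 and 5 give the other. The last statement is Lemma 1. $\square$

**Theorem 7** *Suppose that Assumptions 1 and 2 hold.*

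*a) $\Omega^*(T)\ge\omega_0$ for all $T>0$. For every real $\beta>\omega_0$ there is $K$ such that $\Omega^*(T)\le\beta e^{KT}$ for all $T>0$. In particular,*

$$\lim_{T\downarrow0}\Omega^*(T)=\omega_0.$$

*b) The following statements are equivalent.*

*(i) $\Omega^*(T)<\infty$ for some $T>0$.*

*(ii) For every $T>0$ there is an SDF bounded above and away from zero.*

*(iii) There are $\delta>0$ and a smooth function $b(y)$, with $\inf_Eb>0$, such that for all $y\in E$ and $\xi\in\mathbb R^d$*

$$
\xi\cdot\big(m(y)b(y)+\rho(y)\nabla b(y)\big)+\delta|\xi|\le\int(\xi\cdot j(y,u))^-\,b(\gamma(y,u))\,\pi(du).\tag{17}
$$

**Proof.** *a)* Theorem 6 gives $\Omega^*(T)=\omega(T)\ge\omega_0$. Take a static band with ratio below $\beta$. Since the coefficients are bounded, each expression in (5) differs from its value at $v=0$ by at most $K_0|v|$, for some $K_0$. Lemmas 3 and 2 give the upper bound.

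*b)* By *a)* and Lemma 1, both (i) and (ii) are equivalent to $\omega_0<\infty$. If $(a,b)$ is a static band, then (7) with $g=b$ and (2) give (17) with $\delta=c\inf a$.

Conversely, assume (17) and take a constant $a\in(0,\inf b]$. Inequality (7) holds for $g=b$ if $aL\le\delta$. It holds for $g=a$ if $2aL\le c\inf b$. Hence $\omega_0<\infty$. $\square$

**Remark 8** Given $E$, neither (17) nor $\omega_0$ involves the drift of the factor, and the volatilities enter only through $\rho$. The choice $b=1$ gives the sufficient condition $\xi\cdot\mu(y)+\delta|\xi|\le h(y,\xi)$, which says that in every state the expected jump gains exceed the premium. Section 4 shows that this condition is not necessary.

When (17) holds, omega remains bounded under any additional return or risk constraint. Moreover, the optimal SDF is at most $\Omega^*(T)$. By the dual representation of the Conditional Value at Risk, no gain then has negative CVaR at any confidence level of at least $1-1/\Omega^*(T)$. $\square$

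## 4 Pricing models and optimal omega

### 4.1 Continuous factors

Suppose that $\gamma(y,u)=y$. At a point where $\varphi=b$ (upper sign) or $\varphi=a$ (lower sign), (4) becomes

$$
\mathcal H_{a,b}\varphi=v(\partial_t+\mathcal L)\varphi+\xi\cdot(\mu\varphi+\rho\nabla\varphi)-(b-a)\int\ell^\pm d\pi.\tag{18}
$$

A *steered path* consists of a bounded measurable $\xi:[0,S]\to\mathbb R^d$, of any duration $S\ge0$, and a solution of $\dot y_r=\rho(y_r)^\top\xi_r$, with any starting point.

**Theorem 9** *Suppose that Assumptions 1 and 2 hold, $E=\mathbb R^n$ and $\gamma(y,u)=y$. Then $\Omega^*(T)<\infty$ if and only if, for some $\theta\in(0,1)$,*

$$
\sup_{\text{steered paths}}\ \int_0^S\big[\xi_r\cdot\mu(y_r)-\theta\,h(y_r,\xi_r)\big]dr<\infty.\tag{19}
$$

**Proof.** If $\Omega^*(T)<\infty$, take a static band and $\theta\in(0,1)$ with $b-a\le\theta b$. By (18), along a steered path the integrand is at most $-\frac{d}{dr}\log b(y_r)$. Since $\log b$ is bounded, (19) follows.

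Conversely, let $f(y)$ be the supremum in (19) over paths starting at $y$. It is bounded and non-negative. If $\Phi$ is the flow of a constant $\xi$, concatenation of paths gives

$$
f(\Phi_ry)+\int_0^r\big[\xi\cdot\mu(\Phi_{r'}y)-\theta h(\Phi_{r'}y,\xi)\big]dr'\le f(y),\qquad r\ge0.\tag{20}
$$

Each $\Phi_r$ is a homeomorphism and the integral is continuous in $y$. Hence (20) also holds for the upper semicontinuous envelope $f^*$ of $f$.

Choose $0<\delta\le1-\theta$ with $(1/\delta-1)c\ge\sup|\mu|$. Put

$$K=L/\delta,\qquad B=e^{Kt+f^*(y)},\qquad A=\delta e^{-Kt}.$$

We claim that $(A,B)$ is a weak band for the operator (4) with $\mathcal L$ deleted and $\rho$ unchanged.

Let $\varphi$ touch $B$ from above at a point with $t<T$. Then $\partial_t\varphi\ge KB$. Differentiating along the backward flow and using (20) gives $\xi\cdot(\mu B+\rho\nabla\varphi)\le\theta Bh$. Also $B-A\ge\theta B$. For $v\le0$, the expression (18) is therefore at most

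$$-K|v|B+\theta Bh-\theta B(h-L|v|)\le0.$$

Let $\varphi$ touch $A$ from below. Then $\nabla\varphi=0$ and $\partial_t\varphi\le-KA$. Since $B\ge A/\delta$, for $v\ge0$ the expression (18) is at most

$$A\big[-Kv+|\xi|\sup|\mu|-(1/\delta-1)(c|\xi|-Lv)\big]\le0.$$

This proves the claim. Lemma 5, applied with $\alpha=\sigma=0$, yields a band for the modified operator. Freezing time gives a solution of (7), which does not involve $\mathcal L$. Thus $\omega_0<\infty$, and Theorem 7 applies. $\square$

**Corollary 10** *In Theorem 9, let $d=n=1$, suppose that $\rho$ never vanishes, and put $h_\pm(y)=h(y,\pm1)$. Then $\Omega^*(T)<\infty$ if and only if, for some $\theta\in(0,1)$ and both signs,*

$$
\sup_{y_1<y_2}\int_{y_1}^{y_2}\frac{\pm\mu(y)-\theta h_\pm(y)}{|\rho(y)|}\,dy<\infty.\tag{21}
$$

**Proof.** The constant positions $\xi=\pm1$ produce exactly these integrals. Conversely, $h(y,\xi)\ge\pm\xi h_\pm(y)$ for every real $\xi$ and both signs. Given a steered path, use the sign of $(y_S-y_0)\rho$, and substitute $\xi_r\,dr=dy_r/\rho(y_r)$. The integral in (19) is then at most the corresponding integral in (21) between the endpoints of the path. $\square$

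**Remark 11** Take $\mu(y)=\bar\mu+\nu\sin y$, with $\rho$ and $h_\pm=h>0$ constant. If $\rho=0$, steered paths do not move, and omega is bounded if and only if $|\bar\mu|+|\nu|<h$. If $\rho\ne0$, it is bounded if and only if $|\bar\mu|<h$, whatever the value of $\nu$. An arbitrarily small correlation thus replaces a condition on the worst state by a condition on an average. $\square$

### 4.2 Regime switching

Let $E$ be finite, $\alpha=\sigma=0$ and $d=1$. Assume that $m(y)\ne0$ in every regime. Define the matrix

$$
\mathcal K_{yy'}=\frac1{|m(y)|}\int_{\{\gamma(y,u)=y'\}}\big(\operatorname{sign}(m(y))\,j(y,u)\big)^-\pi(du).
$$

Consider the position that earns the drift between jumps. The entry $\mathcal K_{yy'}$ is its expected loss from jumps ending in $y'$, per unit of drift earned.

**Corollary 12** *In this setting, suppose that returns jump in both directions in every regime and that $\mathcal K$ is irreducible. Then $\Omega^*(T)<\infty$ if and only if the Perron root of $\mathcal K$ is strictly larger than one.*

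**Proof.** Assumptions 1 and 2 hold, and $\rho=0$. Inequality (17) holds for small $\delta$ whenever $\xi m(y)<0$. For the other sign, it asks for a positive vector $b$ with $b<\mathcal Kb$ in every component. If the Perron root exceeds one, its right eigenvector will do. Conversely, multiplying $b<\mathcal Kb$ by the positive left eigenvector shows that the root exceeds one. $\square$

The sufficient condition of Remark 8 asks every row sum of $\mathcal K$ to exceed one. For two regimes in which every adverse jump changes the regime, the exact condition is only $\mathcal K_{12}\mathcal K_{21}>1$.

### 4.3 Square root variance

Consider models of the type introduced by Heston (1993), Bates (1996) and Duffie *et al.* (2000), with only the stock and the riskless asset traded.

The variance $Y$ has drift $\alpha_0-\alpha_1Y$ and volatility $\eta\sqrt Y$, where $\alpha_0,\alpha_1,\eta,Y_0>0$. The stock has volatility $\sqrt Y$, and $\rho(y)=\varrho\eta y$ for a correlation $\varrho\in[-1,1]$. The premium and the jump intensity are

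$$\mu(y)=\mu_0+\mu_1y,\qquad\lambda(y)=\lambda_0+\lambda_1y,\qquad\lambda_0,\lambda_1\ge0.$$

Marks are pairs $(x,\zeta)$ with probability law $\pi$, and $\gamma=y+\zeta$. The variance jump $\zeta\ge0$ is integrable. The return jump $x$ is square integrable, and $x_\pm=\int x^\pm d\pi>0$.

Assumption 1 holds with $E=[0,\infty)$. Indeed, $\mathbb E(Y_t)$ is locally bounded, the square root diffusion has a positive density on $(0,\infty)$, and given its path there is a positive probability of no jump before $t$. Assumption 2 fails, but Lemmas 2, 3 and 4 do not need it.

**Theorem 13** *In this model the following statements hold for every $T>0$.*

*a) If $\mu_1\ne0$, then $\Omega^*(T)=\infty$.*

*b) Suppose that $\mu_1=0$ and $\zeta=0$. Then $\Omega^*(T)<\infty$ if and only if $\mu_0=0$ or $-\lambda_0x_-<\mu_0<\lambda_0x_+$.*

*c) Suppose that $\mu_1=0$, $\varrho=0$ and $\lambda_0\lambda_1>0$. Suppose also that $\pi(x>0,\zeta>R)>0$ and $\pi(x<0,\zeta>R)>0$ for every $R$. Then $\Omega^*(T)<\infty$ for every $\mu_0$.*

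**Proof.** *a)* For $R\ge1$ let $F=\{R<Y_{T/2}<R+1\}$, which has positive probability, and let

$$G=\operatorname{sign}(\mu_1)\,1_F\,(X_T-X_{T/2}).$$

The conditional mean of $Y$ solves a linear equation with a positive constant term. Hence $c_1R\le\mathbb E(Y_t\mid F)\le c_2R$ on $[T/2,T]$, with $c_1,c_2>0$ independent of $R$. The martingale part of $G$ therefore has conditional second moment $O(R)$. Its drift part is at least $-|\mu_0|T$. Thus $\mathbb E(G^-\mid F)=O(\sqrt R)$, while $\mathbb E(G\mid F)\ge|\mu_1|c_1RT/2-|\mu_0|T$. Let $R\to\infty$.

*Necessity in b).* Take the weak band of Lemma 4, and let $p_k=(t_k,y_k)$ maximize $B(t,y)-k(t+y)$ on $Q$. Comparison with $(0,0)$ and upper semicontinuity give $k(t_k+y_k)\to0$ and $B(p_k)\to B(0,0)$. For large $k$, apply (18) with $v=0$ and $\xi=\pm1$. Since $A\ge1$,

$$
\pm\big(\mu_0B(p_k)+\varrho\eta\,ky_k\big)\le(B(p_k)-1)\,\lambda(y_k)\,x_\pm.
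$$

In the limit, $\pm\mu_0\le(1-1/B(0,0))\,\lambda_0x_\pm$. This gives $\mu_0=0$ if $\lambda_0=0$, and the strict inequalities otherwise.

*Sufficiency in b) and c).* If $\mu_0=0$, then $X$ is a martingale and $\Omega^*(T)=1$. Otherwise $\lambda_0>0$.

In case *b)* take $b=1$ and $R=0$. In case *c)* choose $R\ge0$ with $\lambda(R)x_\pm>|\mu_0|$, and take $b$ smooth and non-decreasing, equal to $1$ on $[0,R]$ and to a constant $M$ on $[R+1,\infty)$. In both cases $\rho b'=0$, and

$$
\xi mb-\int(\xi j)^-b(\gamma)\,d\pi=\xi\mu_0b(y)-\lambda(y)\int\Big[(\xi x)^+b(y)+(\xi x)^-\big(b(y+\zeta)-b(y)\big)\Big]d\pi.
$$

For $\xi=\pm1$ this is strictly negative on $[0,R+1]$. In case *b)* this follows from the hypothesis. In case *c)* it follows from the choice of $R$ when $y\ge R$, and by taking $M$ large when $y\le R$.

By compactness, (7) holds on $[0,R+1]$ with a sufficiently small constant $a>0$. The coefficients are bounded on this interval, so (5) holds there with right hand sides $K_0|v|$.

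For $y\ge R+1$ both functions are constant, before and after a jump. For $g\in\{a,b\}$,

$$
\mathcal H_{a,b}\,g=\xi\mu_0g+\lambda(y)\int\Big[\min\{a(v+\xi x),\,b(v+\xi x)\}-g\,(v+\xi x)\Big]d\pi.
$$

The integrand is non-positive, so this is at most its value at $y=R+1$. The hypothesis of Lemma 3 thus holds on all of $E$, and Lemma 2 completes the proof. $\square$

**Remark 14** With $\lambda_0=\lambda_1=0$, Theorem 13 shows that omega is unbounded in the Heston model with any non-zero affine premium, even when no volatility derivative is traded.

It also shows that Theorem 7 does not hold under Assumption 1 alone. If $\zeta=0$, $\mu_0=0$ and $0<\mu_1<\lambda_1x_+$, then (18) shows that two constants with $a/b$ small form a static band. Nevertheless $\Omega^*(T)=\infty$ by part *a)*. $\square$

## 5 Conclusion

Under Assumptions 1 and 2, optimizing omega over all dynamic strategies reduces exactly to the linear program (6). The existence of an SDF with two-sided bounds reduces further to the first order inequality (17), and does not depend on the horizon.

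For this class of models, this answers the question left open by Balbás *et al.* (2018). The jumps need not cover the premium in every state, because correlation with the factor and simultaneous jumps of the factor allow some states to compensate for others.

We have not obtained a general criterion for unbounded coefficients, for infinite jump intensity, or when (2) fails. Theorem 13 settles several standard cases with unbounded coefficients and shows that a further obstruction can appear there.
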